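# A Universality Theorem for Graphic Matroid Parity, and Limits of the Algebraic Approach to Weighted Matroid Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harvey (2007) solves weighted linear matroid intersection by forming a polynomial matrix, reading an optimum dual from it, and passing to an unweighted instance. We prove a limit for each step.

Our main result concerns the dual of linear matroid parity, which generalizes both intersection and matching. Every rational cone $\{\xi\ge 0: A\xi=0\}$ is linearly isomorphic to a normal cone of the independent set polytope of a graphic parity instance of linear size. Even with weights in $\{1,2,3\}$, all facets containing the optimum face can need coefficients $2^{\Omega(n)}$, where $n$ is the number of lines, and this is tight. Membership in the polytope is P-complete, even for points with denominator 18.

We also show that the maximum weight parity bases need not be the parity bases of any linear instance on the same lines. Finally, computing the optimum weight for two binary matroids in one pass requires $\Omega(r^2\min\{W,r\})$ bits, where $r$ is the rank and $W$ the largest weight.

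## 1 Introduction

Bipartite matching has two classical extensions, matroid intersection and non-bipartite matching. For linear matroids over one field, both are special cases of *linear matroid parity*. All of these problems can be expressed by determinants, with weights appearing as exponents of an indeterminate.

Sankowski [21] turned this formulation into a fast algorithm for weighted bipartite matching. Harvey [12] extended it to linear matroid intersection, in time $\tilde O(nr^{\omega-1}W^{1+\epsilon})$ for $n$ elements, rank $r$ and integer weights at most $W$. Cygan, Gabow and Sankowski [6] extended it to non-bipartite matching. Huang, Kakimura and Kamiyama [13] later reduced weighted intersection to $W$ unweighted instances. Each of these algorithms rests on a linear program whose constraints have coefficients $0$ and $\pm1$.

Much less is known about the linear program for parity. The algebraic algorithms [2, 4] do not use it. The polynomial time algorithm of Iwata and Kobayashi [14] uses potentials on an enlarged ground set, and its authors stress that these do not come from an LP relaxation. Vande Vate [25] introduced a half-integral relaxation, and Lee, Sviridenko and Vondrák [16] proved integrality gaps for natural relaxations and their strengthenings. Kaparis, Letchford and Mourtos [15] showed that laminar matroids give only $b$-matching polytopes. We know of no published superpolynomial lower bound on the facet coefficients for linear parity. The nearest result is by Nägele, Nöbel and Zenklusen [18], who found large and diverse coefficients in the odd-red bipartite perfect matching polytope.

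**1.1 Harvey's Approach** Let element $e$ have vectors $u_e,v_e\in\mathbb F^r$ and weight $w_e$. The algorithm of [12] has three steps.

**Step A** condenses the input into an $r\times r$ polynomial matrix, essentially $N=\sum_e t_eq^{w_e}u_ev_e^{T}$ with random $t_e$. From it, the optimum weights of several perturbed instances are computed.

**Step B** subtracts these values to obtain an integral weight splitting $w=w^1+w^2$. This encodes an optimum LP dual, namely two chains of rank inequalities with integer multipliers.

**Step C** uses the splitting to construct an unweighted linear instance on the same elements, whose solutions are exactly the optimum solutions.

We ask whether Steps B and C survive the passage to parity, and whether the factor $W$ in the size of $N$ is necessary.

**1.2 Our Results**

**(Step B):** The LP duals of parity are as complicated as arbitrary linear systems, already for graphic matroids and hence over every field. Let $P$ be the convex hull of the independent sets of lines.

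- Every rational cone $\{\xi\ge0:A\xi=0\}$ occurs, up to linear isomorphism, as a normal cone of such a polytope (Theorem 6).
- With $n$ lines and $W=3$, the only way to write $w$ in terms of the facets containing the optimum face can be $w=2^{-k}(a^1+a^2)$, where $k=\Theta(n)$ and $a^1,a^2$ are primitive integer normals (Theorem 7).
- Some sets of optimum solutions arise only from integer weights of size $2^{\Omega(n)}$, and size $2^{O(n)}$ always suffices (Theorems 7 and 8). For intersection and matching, size $n$ suffices.
- Deciding whether $x\in P$ is P-complete, even if $18x$ is integral (Theorem 10). For intersection over a fixed finite field, the same question is in RNC.

**(Step C):** For certain 0/1 weights on $K_6$, the optimum perfect matchings are not the parity bases of any linear instance whose lines are the edges, or copies of the edges (Theorem 3).

**(Step A):** For intersection over $\mathbb F_2$, computing the optimum weight in one pass takes $\Omega(r^2\min\{W,r\})$ bits (Theorem 11). For $W\le r$, the matrix $N$ is therefore a smallest possible summary, up to a factor $O(\log r)$.

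These are bounds on structure, parallel complexity and memory. They are not lower bounds on sequential running time, and they do not exclude certificates with extra variables, such as those of [14].

## 2 Preliminaries

We write $\mathbf e_v$ for a unit vector and identify sets with their incidence vectors. An integer vector is *primitive* if its entries have greatest common divisor 1.

**2.1 Matroid Parity** An *instance* is a set $L$ of $n$ *lines*, each a pair of linearly independent vectors in $\mathbb F^d$. A set $I\subseteq L$ is *independent* if its $2|I|$ vectors are linearly independent. It is a *parity base* if they form a basis of $\mathbb F^d$.

The instance is *graphic* if every vector has the form $\mathbf e_v$ or $\mathbf e_u-\mathbf e_v$. We then view these vectors as edges $ov$ and $uv$ of a graph with an extra vertex $o$. Over every field, vectors are independent iff their edges contain no cycle.

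The convex hull $P(L)\subseteq\mathbb R^L$ of the independent sets contains $0$ and all unit vectors, so it is full-dimensional.

**2.2 Duality** For a non-empty family $\Phi$ of independent sets, let $C(\Phi)$ be the set of $w\in\mathbb R^L$ for which every member of $\Phi$ has maximum weight. This is the *normal cone* of the smallest face containing $\Phi$.

**Fact 1** (see [22]). *The extreme rays of $C(\Phi)$ are spanned by the outer normals of the facets containing $\Phi$. If $w$ is in the relative interior of $C(\Phi)$, then its optimum face is the smallest face containing $\Phi$.*

**Fact 2** (Edmonds; see [23, Chapter 25]). *A vector $X\ge0$ on the edges of a multigraph is a convex combination of matchings iff every vertex has degree at most 1 under $X$, and every odd vertex set $U$ spans total value at most $(|U|-1)/2$.*

The matching and matroid intersection polytopes have facet normals with entries $0,\pm1$ [23]. A face is an intersection of at most $n$ facets, and it is the optimum face for the sum of their normals. So in those two problems, any weights can be replaced by integers of absolute value at most $n$ with the same optimum solutions.

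## 3 Overview

We treat the steps in reverse order. Section 4 uses a dimension count in $\bigwedge^2\mathbb F^6$, and Section 6 uses a reduction from augmented indexing.

Section 5 contains the main construction. In the dual of matching, a tight edge $uv$ has weight $y_u+y_v$, plus a term $z$ if it lies in a blossom. Graphic parity lets us merge two adjacent edges into one line, which forces their weights to agree. If exactly one of them lies in a blossom, we obtain an equation $y_v=y_u+z$. Thus a triangle can add two dual variables, and additions suffice to write down any linear system.

## 4 Step C: Optimum Solutions That Form No Unweighted Instance

Split $K_6$ into triangles $u_1u_2u_3$ and $v_1v_2v_3$. Give the six triangle edges weight 1 and the nine edges $c_{ij}=u_iv_j$ weight 0. Let $a_i$ and $b_j$ be the triangle edges opposite $u_i$ and $v_j$. The optimum perfect matchings are the nine sets $\{a_i,b_j,c_{ij}\}$.

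**Theorem 3.** *Take a parity instance over any field, and label each line with an edge of $K_6$, with repetitions allowed. Then the label multisets of the parity bases are not exactly the nine optimum matchings.*

*Proof.* Suppose that they are. Parity bases have three lines, so $d=6$. Identify each line with the wedge product of its two vectors. Three lines form a parity base iff their wedge product is non-zero.

For each edge $e$, choose a parity base $\{\ell_e,\ell',\ell''\}$ in which $\ell_e$ has label $e$. Two edges of an optimum matching determine the third. So the functional $\ell\mapsto\ell\wedge\ell'\wedge\ell''$ is non-zero on $\ell_e$ and vanishes on all lines with other labels. The fifteen bivectors $\ell_e$ are therefore linearly independent, and they form a basis of $\bigwedge^2\mathbb F^6$.

Let $c,c'$ be two edges of weight 0. No optimum matching contains both, so $\ell_c\wedge\ell_{c'}\wedge\ell_e=0$ for all $e$. The pairing of $\bigwedge^4\mathbb F^6$ with $\bigwedge^2\mathbb F^6$ is non-degenerate, hence $\ell_c\wedge\ell_{c'}=0$.

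Thus the nine 2-dimensional subspaces given by the $\ell_{c_{ij}}$ meet pairwise. Such subspaces either share a non-zero vector or lie in one 3-dimensional subspace. Their bivectors then span at most 5 or 3 dimensions, respectively. This contradicts linear independence. □

The theorem does not cover instances with additional unlabelled lines.

It also has an algebraic consequence. The polynomials $\det(\sum_e t_eA_e)$ with $A_e$ of rank one are closed under limits [3]. The Pfaffians $\operatorname{Pf}(\sum_e t_eA_e)$ with $A_e$ skew-symmetric of rank two are not. Indeed, divide the Pfaffian of the weighted Tutte matrix of $K_6$ by $q^2$ and let $q\to\infty$. The monomials of the limit are exactly the nine optimum matchings.

## 5 Step B: Every Linear System Occurs in the Dual

An *addition system* has variables $y_\alpha$, for $\alpha\in Y$, and equations of the form
$$y_\gamma=y_\alpha+y_\beta,\qquad \gamma\notin\{\alpha,\beta\}.$$
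We allow $\alpha=\beta$. Let $K$ be its cone of non-negative solutions. Reducing linear systems to such elementary equations is a familiar first step in universality proofs [7, 20].

**5.1 The Instance** We define a multigraph $G$ and a graphic instance $L$ together, using two kinds of lines.

- A *plain line* $uv$ has vectors $\mathbf e_u,\mathbf e_v$. It contributes the edge $uv$ to $G$.
- A *fork* $(c;u,v)$ has vectors $\mathbf e_c,\ \mathbf e_u-\mathbf e_v$. It contributes the two edges $cu$ and $cv$.

Each $\alpha\in Y$ gives vertices $\alpha,\alpha^\circ$ and the first line in the table below. Each equation $y_\gamma=y_\alpha+y_\beta$ gives four new vertices $f,g,h,h^\circ$ and the other five lines. The table also defines a weight vector $w^y$ for every $y\in K$.

| Line | Weight $w^y$ |
|---|---|
| $\alpha\alpha^\circ$ | $y_\alpha$ |
| $hh^\circ$ | $y_\beta$ |
| $gh$ | $y_\gamma$ |
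| $(f;g,\alpha)$ | $y_\alpha$ |
| $(f;h,\gamma)$ | $y_\gamma$ |
| $(\gamma;h,\beta)$ | $y_\gamma+y_\beta$ |

The vertices $\alpha^\circ$ and $h^\circ$ are *leaves*, and their edges are *pendant*. We call $fgh$ the *triangle* of the equation.

A matching in $G$ uses at most one edge from each line, so it determines a set of lines. The next lemma is similar in spirit to the reduction of gammoid parity to matching [24].

**Lemma 4.** *A set of lines is independent iff it is determined by a matching in $G$.*

The proof is in Appendix A.

**5.2 Universality** Call a matching *tight* if it covers $Y$, covers every vertex $h$, and contains an edge of every triangle. Let $\Phi$ be the family of independent sets determined by tight matchings.

**Lemma 5.** $C(\Phi)=\{w^y:y\in K\}$.

*Proof.* We give each edge of $G$ the weight of its line.

"$\supseteq$" direction: Let $y\in K$. For each equation, put $y_h=y_\beta$ and give its triangle the value $z=y_\alpha$. Put $y_v=0$ at all remaining vertices. By the table, each edge $uv$ has weight $y_u+y_v$, plus $z$ if it belongs to a triangle.

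A matching covers each vertex at most once and contains at most one edge of each triangle. Its weight is therefore at most
$$\sum_v y_v+\sum_{\text{triangles}}z,\tag{1}$$
and tight matchings attain this bound. By Lemma 4, $w^y\in C(\Phi)$.

"$\subseteq$" direction: Let $w\in C(\Phi)$, so all tight matchings have the same, maximum, weight. Let $M_0$ be the tight matching consisting of all pendant edges and all edges $fg$. For each pendant edge put $y_v=w(vv^\circ)$. Deleting this edge from $M_0$ shows that $y_v\ge0$.

Fix an equation and put $z=w(fg)$. Each of the following exchanges preserves tightness.

- In $M_0$, replace $fg$ and $hh^\circ$ by $fh$ or by $gh$. Hence $w(fh)=w(gh)=z+y_h$.
- After the replacement by $gh$, the vertex $f$ is uncovered. Now replace $\alpha\alpha^\circ$ by $f\alpha$, or $\gamma\gamma^\circ$ by $f\gamma$. Hence $w(f\alpha)=y_\alpha$ and $w(f\gamma)=y_\gamma$.
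- In $M_0$, replace two pendant edges by $\gamma h$ or by $\gamma\beta$. Hence $w(\gamma h)=y_\gamma+y_h$ and $w(\gamma\beta)=y_\gamma+y_\beta$.

The two edges of a fork have equal weight. So the three forks give
$$z=y_\alpha,\qquad z+y_h=y_\gamma,\qquad y_h=y_\beta.$$
Thus $y_\gamma=y_\alpha+y_\beta$, and all weights agree with the table. □

**Theorem 6.** *Let $A$ be an integer matrix with $m$ columns, whose non-zero entries have $\sigma$ bits in total. There is a graphic instance $L$ with $O(m+\sigma)$ lines, $m$ of them marked, and a face of $P(L)$ with the following property. Restriction to the marked lines is a bijection from the normal cone of that face onto $\{\xi\ge0:A\xi=0\}$.*

*Proof.* Write each non-zero row as an equality of two sums with positive coefficients. Add $\xi_1$ to both sides, so that neither is empty. Evaluate each side by doubling and adding, with a new variable for every intermediate result. If $s$ and $s'$ hold the two results, introduce a new variable $\zeta$ and the equations $s'=s+\zeta$ and $s=s'+\zeta$. These force $\zeta=0$ and $s=s'$.

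This addition system has size $O(m+\sigma)$. Its new variables are determined by $\xi$, and are non-negative whenever $\xi$ is. Now apply Lemma 5, and mark the pendant lines of $\xi_1,\dots,\xi_m$. □

**5.3 The Size of the Dual** Large coefficients cannot be avoided even when $W$ is constant.

**Theorem 7.** *For every $k\ge1$ there is a graphic instance $L$ with $12k+2$ lines and weights $w\in\{1,2,3\}^L$ such that:*

1. *The optimum face of $P(L)$ lies in exactly two facets. Their primitive normals $a^1,a^2$ each have an entry at least $2^k$, and $w=2^{-k}(a^1+a^2)$.*
2. *Every integer weight vector with the same optimum independent sets as $a^1$ has an entry at least $2^k$.*

*Proof.* Take the $2k+2$ variables $s,y_0,\dots,y_k,y'_0,\dots,y'_{k-1}$ and the $2k$ equations
$$y'_i=y_i+y_i,\qquad y'_i=y_{i+1}+s\qquad(0\le i<k).$$
The solutions are given by $y_i=s+2^i\tau$ and $y_i'=2y_i$. They are non-negative iff $s\ge0$ and $s+2^k\tau\ge0$. So $K$ has two extreme rays, generated by $(s,\tau)=(0,1)$ and $(2^k,-1)$.

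Let $a^1,a^2$ be the corresponding vectors $w^y$. By Lemma 5 and Fact 1, they are the normals of the facets containing $\Phi$. The first has entries $1$ and $2^k$, and the second has entries $2^k$ and $2^k-1$. Hence both are primitive.

Let $w$ correspond to the interior point $(s,\tau)=(1,0)$. Every equation then reads $2=1+1$, so the weights lie in $\{1,2,3\}$. Also $a^1+a^2=2^kw$, and Fact 1 gives the first claim.

For the second, a vector whose optimum face is a facet must be a positive multiple of its normal. Since $a^1$ is primitive, the multiplier is an integer. □

This is the worst possible behaviour, up to the constant in the exponent.

**Theorem 8.** *For every parity instance with $n$ lines over any field, every face of $P(L)$ is the optimum face of an integer vector with entries of absolute value $2^{O(n)}$.*

Appendix B derives this from the optimality certificates of [14].

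**5.4 Membership** Let $R$ be the matrix with one column $\mathbf e_\gamma-\mathbf e_\alpha-\mathbf e_\beta$ for each equation, so that $K=\{y\ge0:y^TR=0\}$. In this section we assume that $\alpha,\beta,\gamma$ are distinct, and that each variable occurs in at most three equations.

Let $\delta=1/18$, and call the edges $f\alpha,f\gamma,\gamma h,\gamma\beta$ *thin*. Define a vector $X^*$ on the edges of $G$ as follows. Triangle edges have value $1/3$ and thin edges have value $\delta$. Each pendant edge $vv^\circ$ has the value that makes the degree of $v$ equal to 1.

For $b\in\{-1,0,1\}^Y$, define $x(b)\in\mathbb R^L$ by summing $X^*$ over the edges of each line, and then adding $\delta b_\alpha$ on each line $\alpha\alpha^\circ$. Note that $18x(b)$ is integral.

**Lemma 9.** *If $R\lambda\ge b$ has a solution with all $|\lambda_j|\le1$, then $x(b)\in P(L)$. If it has no real solution, then $x(b)\notin P(L)$.*

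The proof is in Appendix C.

**Theorem 10.** *Given a graphic instance $L$ and a vector $x$ with $18x$ integral, deciding whether $x\in P(L)$ is P-complete under logspace reductions.*

*Proof.* One can optimize over $P(L)$ in polynomial time [14], so membership is in P [11].

For hardness we encode a circuit by linear inequalities, as in [8]. Evaluating monotone circuits with fan-in and fan-out at most two is P-complete [10]. Insert a one-input OR gate after every AND gate. We may then assume that each AND gate has two inputs and is used once, and that the output is an OR gate that feeds nothing.

Introduce a variable $\lambda_j$ for each gate or input $j$, with the following inequalities.

- For an input of value $\nu\in\{0,1\}$, take $-\lambda_j\ge-\nu$.
- For an OR gate with set of inputs $J$, take $\sum_{i\in J}\lambda_i-\lambda_j\ge0$.
- For an AND gate, take $\lambda_i-\lambda_j\ge0$ for each of its two inputs $i$.
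- For the output, take $\lambda_j\ge1$.

For each input or OR gate $j$, add copies of $\lambda_j\ge0$ until $\lambda_j$ has exactly two positive occurrences.

If the circuit is true, the truth values form a 0/1 solution. In any real solution, induction shows that $\lambda_j\le0$ for every false $j$. So there is no solution if the circuit is false.

The column of an AND gate has non-zero entries $+1,-1,-1$. Every other column has this form after we negate its variable. Each row has at most three non-zero entries. The system is therefore $R\lambda\ge b$ for an addition system of the required kind. By Lemma 9, $x(b)\in P(L)$ iff the circuit is true. The construction is local and uses logarithmic space. □

For intersection, a point lies in the polytope iff it lies in both matroid polytopes. Suppose $Dx$ is a non-negative integer vector, with $D$ given in unary. Then $x$ lies in a matroid polytope iff the multiset $Dx$ can be partitioned into $D$ independent sets [23, Chapter 42]. Over a fixed finite field, determinant methods decide this in RNC [19]. By Theorem 10, parity admits no such test unless $\mathrm P\subseteq\mathrm{RNC}$.

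## 6 Step A: The Matrix $N$ Cannot Be Compressed

We now return to intersection. Elements $(u_e,v_e,w_e)$ arrive one at a time, with $u_e,v_e\in\mathbb F_2^r$ and $w_e\in\{0,\dots,W\}$. A *common base* is a set of $r$ elements whose $u$-vectors and $v$-vectors both form bases. After one pass, the algorithm must output the maximum weight of a common base with probability at least $2/3$. We count the bits kept between arrivals.

**Theorem 11.** *For $r\ge2$ and $W\ge1$, this task requires $\Omega(r^2\min\{W,r\})$ bits. It can be solved with $O(r^2W\log r)$ bits, and also with $O(r^3+r^2\log W)$ bits.*

*Proof.* In *augmented indexing*, Alice holds a string of $T$ bits, and Bob holds a position and all bits before it. Alice sends one message, and Bob must find the bit at his position with probability $2/3$. This takes $\Omega(T)$ bits [1, 17]. It is a standard tool for streaming linear algebra [5].

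We may assume that $r=3m-1$, since other ranks can be reached by adding weight-zero elements on new coordinates. Let $k=\min\{W,m\}$. Alice's bits are $x_{i,j,s}$, for $i\le k$ and $j,s\le m$, ordered by decreasing $i$. For each pair $(i,j)$ she inserts an element of weight $i$ with
$$u=\mathbf e_j\in\mathbb F_2^m,\qquad v=(\mathbf e_i;\,x_{i,j,1},\dots,x_{i,j,m})\in\mathbb F_2^{2m}.$$
These vectors are zero in the remaining $2m-1$ coordinates of $u$ and $m-1$ coordinates of $v$, which we call *spare*. She then sends the memory state.

To recover $x_{i,j,s}$, Bob forms the functionals
$$\varphi(u)=u_j,\qquad\psi(v)=v_{m+s}+\sum_{i<i'\le k}x_{i',j,s}\,v_{i'}$$
on $\mathbb F_2^m$ and $\mathbb F_2^{2m}$. He inserts the following elements, all of weight zero.

- There are $m-1$ elements whose $u$-vectors form a basis of $\ker\varphi$, and whose $v$-vectors are the spare unit vectors.
- There are $2m-1$ elements whose $v$-vectors form a basis of $\ker\psi$, and whose $u$-vectors are the spare unit vectors.
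- There is one element with $\varphi(u)=\psi(v)=1$ and all spare coordinates zero.

Because of the spare coordinates, every common base contains Bob's first $r-1$ elements. A further element completes them to a common base iff $\varphi(u)=\psi(v)=1$.

Alice's element $(i',j')$ fails this test if $j'\ne j$, and also if $j'=j$ and $i'>i$. Her element $(i,j)$ passes iff $x_{i,j,s}=1$. So the optimum equals $i$ iff $x_{i,j,s}=1$. The memory state must therefore have $\Omega(m^2k)$ bits.

For the first upper bound, store $N$, with each $t_e$ drawn from an extension field of size between $3r$ and $6r$. By Cauchy–Binet and Schwartz–Zippel, $\deg\det N$ is the optimum with probability at least $2/3$.

The second is the usual representative set argument [9]. Whenever the stored matrices $u_ev_e^T$ satisfy a linear dependency, discard a lightest element $e$ that occurs in it. At most $r^2$ elements remain. Suppose $e$ lies in a common base $B$, and let $\varphi,\psi$ be the non-zero functionals vanishing on the vectors of $B-e$. Since $\varphi(u_e)\psi(v_e)=1$, the same holds for some other element of the dependency. That element can replace $e$ without loss of weight. □

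## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. The sketching complexity of pattern matching. In *RANDOM*, 2004.

[2] P. M. Camerini, G. Galbiati, and F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. *Journal of Algorithms*, 13, 1992.

[3] A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj. Border complexity of symbolic determinant under rank one restriction. In *CCC*, 2023.

[4] H. Y. Cheung, L. C. Lau, and K. M. Leung. Algebraic algorithms for linear matroid parity problems. *ACM Transactions on Algorithms*, 10, 2014.

[5] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[6] M. Cygan, H. N. Gabow, and P. Sankowski. Algorithmic applications of Baur–Strassen's theorem: shortest cycles, diameter, and matchings. *Journal of the ACM*, 62, 2015.

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17, 2006.

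[8] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

[9] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63, 2016.

[10] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation.* Oxford University Press, 1995.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] N. J. A. Harvey. An algebraic algorithm for weighted linear matroid intersection. In *SODA*, 2007.

[13] C.-C. Huang, N. Kakimura, and N. Kamiyama. Exact and approximation algorithms for weighted matroid intersection. *Mathematical Programming*, 177, 2019.

[14] S. Iwata and Y. Kobayashi. A weighted linear matroid parity algorithm. In *STOC*, 2017. Full version, arXiv:1905.13371.

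[15] K. Kaparis, A. N. Letchford, and I. Mourtos. On matroid parity and matching polytopes. *Discrete Applied Mathematics*, 284, 2020.

[16] J. Lee, M. Sviridenko, and J. Vondrák. Matroid matching: the power of local search. *SIAM Journal on Computing*, 42, 2013.

[17] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

[18] M. Nägele, C. Nöbel, and R. Zenklusen. On the complexity of the odd-red bipartite perfect matching polytope. arXiv:2603.18232, 2026.

[19] H. Narayanan, H. Saran, and V. V. Vazirani. Randomized parallel algorithms for matroid union and intersection, with applications to arborescences and edge-disjoint spanning trees. *SIAM Journal on Computing*, 23, 1994.

[20] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37, 2015.

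[21] P. Sankowski. Weighted bipartite matching in matrix multiplication time. In *ICALP*, 2006.

[22] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[23] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[24] P. Tong, E. L. Lawler, and V. V. Vazirani. Solving the weighted parity problem for gammoids by reduction to graphic matching. In *Progress in Combinatorial Optimization*, 1984.

[25] J. H. Vande Vate. Fractional matroid matchings. *Journal of Combinatorial Theory, Series B*, 55, 1992.

## A Proof of Lemma 4

*Proof.* Suppose that $I$ is independent. The matrix of its $2|I|$ vectors has a non-zero maximal minor. A non-zero term of that minor assigns to each vector a distinct vertex in its support. The two vertices assigned to a line are the ends of one of its edges in $G$. These edges form a matching.

Conversely, a matching that determines $I$ gives such an assignment. View the vectors as edges $ov$ and $uv$, as in Section 2.1, and suppose that they contain a cycle. A cycle has as many edges as vertices, so each of its vertices is assigned to one of its own edges. In particular, the cycle avoids $o$.

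It therefore uses only the edges $g\alpha$, $h\gamma$ and $h\beta$ that come from forks. Among these, each $g$ meets just one edge. So the cycle contains the path $\gamma,h,\beta$ of some equation, and the fork $(\gamma;h,\beta)$ belongs to $I$. The vector $\mathbf e_\gamma$ of this fork is assigned the vertex $\gamma$. But $\gamma$ lies on the cycle and is assigned to an edge of it, a contradiction. □

## B Proof of Theorem 8

**B.1 Preliminaries** We use the following result of Iwata and Kobayashi [14]. It combines the correctness of their algorithm with their Theorem 6.1. The three constraints are their (DF1)–(DF3).

**Theorem 12.** *Consider a parity instance over any field, with vector set $V$, at least one parity base, and real line weights $w$. There exist a parity base $B$, a set $V^*\supseteq V$ of size $O(|V|)$, a laminar family $\Lambda$ of $O(|V|)$ subsets of $V^*$, a set $F^*$ of ordered pairs in $V^*$, and pairs $(u_H,v_H)$ for certain $H\in\Lambda$, such that the following system has a solution $p\in\mathbb R^{V^*}$, $z\in\mathbb R_{\ge0}^\Lambda$:*
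$$\begin{aligned}
p(v)+p(\bar v)&=w_\ell&&\text{for each line }\ell=\{v,\bar v\},\\
p(v)-p(u)&\ge\textstyle\sum_{H:\,|H\cap\{u,v\}|=1}z(H)&&\text{for each }(u,v)\in F^*,\\
p(v_H)-p(u_H)&=z(H)&&\text{for each chosen }H.
\end{aligned}$$
*Moreover, $B$ is a minimum weight parity base for every weight vector that makes this same system solvable.*

**B.2 The Proof** A face is an intersection of at most $n$ facets, so it suffices to treat a facet. Let $a$ be its outer normal.

We may assume that $d$ is even and at most $2n$. Add $d/2$ lines whose coordinates are new indeterminates. The parity bases of the enlarged instance meet $L$ in exactly the independent sets. Apply Theorem 12 with weights $-a$ on $L$ and zero on the new lines, and put $I=B\cap L$. Then $I$ lies on the facet, so $a$ spans an extreme ray of $C(\{I\})$.

Drop the first constraint for the lines of $L$. The remaining constraints define a cone $Z$ of pairs $(p,z)$. Map it to $\mathbb R^L$ by $c_\ell=-p(v)-p(\bar v)$. By Theorem 12, the image lies in $C(\{I\})$ and contains $a$.

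Now change variables to $\eta(H)=\sum_{H'\supseteq H}z(H')$. Then $z(H)$ equals $\eta(H)$ minus the value of $\eta$ at the parent of $H$. The sum in the second constraint equals
$$\eta(H_u)+\eta(H_v)-2\eta(H_{uv}),$$
where $H_u,H_v,H_{uv}$ are the smallest members of $\Lambda$ containing $u$, $v$ and both. A member that does not exist contributes zero.

So $Z$ is defined in $O(n)$ variables by integer constraints of $\ell_1$-norm at most 6. All subdeterminants are at most $6^{O(n)}$ in absolute value. By Cramer's rule, $Z$ is generated by integer vectors obeying the same bound [22, Section 10.2].

The vector $a$ is a non-negative combination of the images of these generators, all of which lie in $C(\{I\})$. Since $a$ spans an extreme ray, one of the images is a positive multiple of $a$. That image is an integer vector with entries of absolute value $2^{O(n)}$. □

## C Proof of Lemma 9

*Proof.* Suppose that $R\lambda\ge b$ has no solution. By Farkas' lemma, some $y\in K$ has $y^Tb>0$. The vector $X^*$ has degree 1 on $Y$ and at every $h$, and total value 1 on every triangle. Its weight under $w^y$ therefore equals the bound (1). The weight of $x(b)$ exceeds this by $\delta y^Tb$, so $x(b)\notin P(L)$.

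Now suppose that $R\lambda\ge b$ and all $|\lambda_j|\le1$. Starting from $X^*$, add $\delta b_\alpha$ on each edge $\alpha\alpha^\circ$. For equation $j$, put $\mu=-\delta\lambda_j$ and set
$$\begin{aligned}
X(fg)&=\tfrac13+\mu,&X(f\alpha)&=\delta-\mu,\\
X(fh)&=\tfrac13-\mu,&X(f\gamma)&=\delta+\mu,\\
X(\gamma h)&=\delta+\mu,&X(\gamma\beta)&=\delta-\mu.
\end{aligned}$$
The total on each fork is unchanged, so the line sums of $X$ are $x(b)$. By Lemma 4, it suffices to check the conditions of Fact 2.

*Non-negativity.* We have $|\mu|\le\delta$. An edge $\alpha\alpha^\circ$ has value at least $1-10\delta$, and an edge $hh^\circ$ has value $1/3-\delta$.

*Degrees.* A vertex $\alpha\in Y$ has degree $1+\delta(b-R\lambda)_\alpha\le1$. The vertices $f,g,h$ have degrees $2/3+2\delta$, $2/3+\mu$ and $1$. The degree of a leaf is at most that of its neighbour.

*Odd sets.* We use induction on $|U|$, the case $|U|=1$ being trivial. First suppose that $U$ contains a leaf $v^\circ$. If $v\notin U$, the bound follows from the degree constraints on $U-v^\circ$. If $v\in U$, removing $v$ and $v^\circ$ loses value at most 1, and induction applies.

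So assume that $U$ contains no leaf. The thin edges have total value at most $12\delta=2/3$ at a vertex of $Y$, and at most $2\delta$ at a triangle vertex. Without the pendant edges, all degrees are thus at most $2/3+2\delta=7/9$. If $|U|\ge5$, then $U$ spans value at most $7|U|/18\le(|U|-1)/2$. If $|U|=3$, there are three cases.

- If $U$ is the triangle of an equation, it spans value exactly 1.
- If $U$ spans exactly one triangle edge, it spans value at most $1/3+5\delta<1$.
- If $U$ spans only thin edges, it spans value at most $\frac12\cdot3\cdot\frac23=1$.

Hence $X$ is a convex combination of matchings, and $x(b)\in P(L)$. □
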